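# Competition Can Slow Interactive Search Exponentially

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two players race to a hidden vertex of a graph. Each sees the other's queries but not the answers. We study the equilibria of the entire race, where earlier work looked one round ahead. A single player needs at most $\log_2 n+1$ rounds. We construct graphs with unique shortest paths and a uniformly random target on which every Nash equilibrium needs $\Omega(\sqrt n)$ rounds. For $\varepsilon$-equilibria with $\varepsilon\ge n^{-1/2}$ we determine the unavoidable search time up to a factor $O(\log^2 n)$: on some graphs all of them need $\Omega(1/\varepsilon)$ rounds, and every graph has one that needs $O(\varepsilon^{-1}\log^2 n)$. For search by comparisons on a path or tree we solve the race exactly. Whenever the prior probabilities are distinct, equilibrium players never make a comparison and guess the vertices one at a time.**

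## I. Introduction

In binary search on a graph, a player queries a vertex and is told either that it is the target or which neighbor leads to the target along a shortest path. Emamjomeh-Zadeh, Kempe and Singhal [2] showed that $\log_2 n$ queries identify the target in any connected $n$-vertex graph. Their model underlies a general framework for interactive learning [3].

Gao and Reyzin [1] added a second player, made queries public and feedback private, and asked what the interaction does to the number of queries. Their one-step analysis on paths and trees suggests that competition slows progress. It does not say how long far-sighted competitors take, and it leaves general graphs open.

In this paper we consider players whose only aim is to reach the target first, and we show that the slowdown can be exponential. A player who learns something useful must act on it in public, so the opponent can follow. The opponent meanwhile spends his own rounds on long shots. We prove that this can make every attempt at binary search strictly unprofitable, whatever bluffing accompanies it.

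The closest other line of work is on dueling algorithms. Immorlica et al. [4] asked whether competition between algorithms improves or degrades their performance, and Dehghani et al. [5] bounded this "price of competition" for several duels, including one between binary search trees. Duelists do not observe each other. Under that rule our slowdown disappears (Section II).

Several other search races have been solved. In Nica's analysis of "Guess Who?" [6] the players have separate targets. In the tree search game of Boppana and Lewis [7] they alternate and share all feedback. Alpern and Broom [8] study searchers who race along a network using unreliable directions. Information leaking through actions also appears in research races [9] and in private sequential learning [10], where the observer does not search.

### A. Results summary

Table I lists our bounds. Here $T$ is the round in which the target is first found, $L=\lfloor\log_2 n\rfloor+1$, and $\pi_1>\dots>\pi_n$ are the prior probabilities of the vertices.

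TABLE I: Search time with and without competition.

| setting | equilibria | search time |
|---|---|---|
| one player, any graph [2] | N/A | $T\le L$ |
| hidden queries, any graph | every Nash equilibrium | $T\le L$ w.p. at least $\frac12$ |
| comparisons, any tree (Theorem 1) | every Nash equilibrium | $\mathbb E[T]=\sum_i i\pi_i$ |
| vertex queries, worst graph (Theorem 2) | every $\varepsilon$-equilibrium | $\mathbb E[T]=\Omega(\min\{\sqrt n,1/\varepsilon\})$ |
| vertex queries, any graph (Theorem 3) | some $\varepsilon$-equilibrium | $\mathbb E[T]=O(\varepsilon^{-1}\log^2 n)$ |

Theorem 2 is the main result. It bounds the fastest equilibrium, so the players cannot escape it by agreeing on which equilibrium to play. Theorem 3 shows that its dependence on $\varepsilon$ is optimal up to the logarithmic factors.

## II. Model of the search race

Let $G$ be a connected undirected graph with $n\ge2$ vertices, positive edge lengths and unique shortest paths. A target $t$ is drawn from a known prior $\pi$. In round $r$, players $x$ and $y$ simultaneously query vertices $x_r$ and $y_r$. If either query equals $t$, the game ends and $T=r$. Otherwise each player sees the other's query and privately receives the next vertex on the shortest path from his own query to $t$.

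A player who finds the target alone receives $1$, and his opponent receives $-1$. Both receive $0$ if they find it together or never find it. This is the discrete zero-sum cost $\operatorname{sign}[d(x_r,t)-d(y_r,t)]$ of [1], charged in the last round of the search.

Strategies may use private coins. Let $u(\sigma,\tau)=-u(\tau,\sigma)$ be the expected payoff of strategy $\sigma$ against $\tau$. A pair of strategies is an **$\varepsilon$-equilibrium** if neither player can gain more than $\varepsilon$ by deviating. A Nash equilibrium is the case $\varepsilon=0$. By symmetry, a Nash equilibrium strategy earns at least $0$ against every opponent.

We use the following result of [2]: a deterministic single player can identify $t$ with at most $\log_2 n$ queries, and hence query it within $L$ rounds. We call this strategy **binary search**.

If queries were hidden, any strategy would lose to binary search whenever it needed more than $L$ rounds. Every equilibrium strategy would therefore finish within $L$ rounds with probability at least $\frac12$. This gives the second row of Table I.

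With public queries, we first check that equilibria exist.

**Lemma 1.** *For every graph and prior there is a strategy $\sigma^*$ that never repeats a query and satisfies $u(\sigma^*,\tau)\ge0$ for all $\tau$. In particular $(\sigma^*,\sigma^*)$ is a Nash equilibrium with $T\le n$.*

*Proof.* The game stopped with a draw after $n$ rounds is finite, symmetric and zero-sum, so some strategy $\sigma$ guarantees $0$ in it. Let $\sigma^*$ run $\sigma$. When $\sigma$ asks for a vertex that $\sigma^*$ has already queried, $\sigma^*$ supplies the stored answer and instead queries the first vertex it has not yet tried.

The queries of $\sigma^*$ are determined by those of $\sigma$. So for any $\tau$ there is an opponent $\tau^\circ$ of $\sigma$ that computes these queries and reacts to them as $\tau$ would. Couple the two plays. The opponents make the same queries, and $\sigma^*$ reaches $t$ within $n$ rounds and no later than $\sigma$. Hence $\sigma^*$ earns at least as much against $\tau$ as $\sigma$ earns against $\tau^\circ$. $\square$

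## III. Competitive search with comparisons on paths and trees

We start with a variant that can be solved exactly and contains the main idea. Let $G$ be a tree. In each round a player makes one of two moves:

- He **tests** an edge and privately learns on which side of it $t$ lies.
- He **guesses** a vertex and learns only whether it is $t$.

Moves are public and the first correct guess ends the game, with payoffs as before. On a path, tests are ordinary comparisons. Number the vertices $v_1,\dots,v_n$ so that their weights satisfy $\pi_1\ge\dots\ge\pi_n$, and set $\pi_{n+1}=0$.

### A. The shadow strategy

Deleting the edges that $x$ has tested divides the tree into **pieces**. Player $y$ will answer in the piece where $x$ has just moved, a device familiar from sums of combinatorial games [11].

Strategy for $y$, with ties broken by index:

- In round 1, guess $v_1$.
- If the vertex or edge chosen by $x$ in round $r$ lay inside a piece $P$, as the pieces were before that round, guess in round $r+1$ the heaviest vertex of $P$ that nobody has guessed.
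- If there is no such piece or vertex, guess the heaviest unguessed vertex of the tree.

**Lemma 2.** *Against the shadow, every strategy earns at most $0$. A pure strategy that does not begin by guessing $v_1$ earns at most $\pi_2-\pi_1$. This holds for any nonnegative weights, normalized or not.*

*Proof.* Fix a pure strategy for $x$. The game lasts at most $n$ rounds. A *node* $\nu$ is a possible view of $x$ before some round $r$. The shadow uses only public moves, so the targets leading to $\nu$ form the set $C$ of unguessed vertices of one piece $P$. Let $M(C)$ be the largest weight in $C$, with $M(\emptyset)=0$. Define

$$\Phi(\nu)=\sum_{t\in C}\pi(t)\Big(\mathbf 1[x\text{ finds }t\text{ in a round}\ge r]-\mathbf 1[y\text{ finds }t\text{ in a round}\ge r+1]\Big).$$

Let $C'$ be what remains of $C$ after round $r$. Then $\Phi(\nu)$ equals the weight $x$ guesses in $C$ now, minus the weight $y$ guesses in $C'$ next, plus the sum of $\Phi$ over the children of $\nu$. We show $\Phi(\nu)\le M(C)$ by backward induction.

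Case 1, $x$ guesses a vertex of $P$: He collects some weight $g\le M(C)$. The reply collects $M(C')$, and the only child contributes at most $M(C')$. So $\Phi(\nu)\le g$.

Case 2, $x$ tests an edge inside $P$: The test splits $C'$ into $C_1$ and $C_2$, and

$$\Phi(\nu)\le M(C_1)+M(C_2)-M(C')=\min\{M(C_1),M(C_2)\}.$$

Case 3, any other move: Player $x$ collects nothing in $C$ and learns nothing, so $\Phi(\nu)\le M(C')$.

The payoff of $x$ is $\Phi(\text{root})-\pi_1\le0$. At the root, Case 1 or Case 2 applies. Unless $x$ guesses $v_1$, both give $\Phi(\text{root})\le\pi_2$. $\square$

### B. Equilibrium play

**Theorem 1.** *On every tree there is a Nash equilibrium in which both players guess $v_r$ in round $r$ until the target is found. If $\pi_1>\dots>\pi_n>0$, every Nash equilibrium has this play with probability one.*

*Proof.* By Lemma 2, two shadows form an equilibrium, and they play as stated.

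Now let the weights be positive and distinct, and let $\sigma$ be any equilibrium strategy. Assume inductively that $\sigma$ guesses $v_1,\dots,v_{r-1}$ against an opponent who does the same. Let $\alpha$ be the probability that it then fails to guess $v_r$.

Let $y$ guess $v_1,\dots,v_{r-1}$ and then start the shadow with the weights of these vertices set to zero. The first $r-1$ rounds contribute $0$. By Lemma 2, $\sigma$ earns at most $-\alpha(\pi_r-\pi_{r+1})$. It must earn at least $0$, so $\alpha=0$. $\square$

### C. Comparison with one player

On a path whose prior has entropy $H$ bits, one player needs at most $H+2$ comparisons on average [12], followed by one guess. By Massey's inequality [13], $\sum_i i\pi_i\ge 2^{H-2}+1$ whenever $H\ge2$. So the slowdown is exponential for *every* prior with distinct positive probabilities. For nearly uniform priors, the equilibrium takes about $n/2$ rounds.

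## IV. Competitive search on general graphs

We return to the vertex queries of Section II, with a uniform target. The argument above does not apply directly. A query on a path is both a test and a guess, and equal weights leave no strict loss in Lemma 2.

We therefore build a graph with two kinds of large guesses, called rows and columns. Rows are local, and they let a shadow neutralize binary search. Columns are spread evenly, so knowing an interval that contains the target is of little help in choosing one. Columns are also large enough that skipping one costs more than the knowledge gained.

### A. The graph

*1) Construction:* Fix integers $n$ and $h$ with $1\le h\le\sqrt n/200$, and set

$$c=66,\quad b=ch,\quad m=\Big\lfloor\frac{n-h-2}{2b+2}\Big\rfloor,\quad N=mb,\quad D=N+2.$$

Since $n\ge 9b^2\ge 4b(2b+2)+h+2$, we have $m\ge4b$.

Take a path $p_0,p_1,\dots,p_{N+1}$ and attach a vertex $\ell_i$ to $p_i$ for $1\le i\le N$. All edges of this **comb** have length $1$. For $1\le i\le N$, call $p_i$ and $\ell_i$ the **grid vertices** at position $i$. For $1\le j\le m$ and $1\le k\le h$, define the **rows** and **columns**

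$$R_j=\{p_i,\ell_i:(j-1)b<i\le jb\},\qquad K_k=\{\ell_i:i\equiv k \pmod h\}.$$

A row has $2b$ vertices. A column has $c$ vertices in each row, and $cm$ in total.

Complete the graph $G_{n,h}$ as follows.

- For each column add a vertex $w_k$. Join it to $p_0$ with length $D$, and to each $\ell_i\in K_k$ with length $D+i$.
- For each row add vertices $a_j$ and $o_j$. Join $a_j$ to $p_{(j-1)b}$, $p_{jb+1}$ and $o_j$ with length $D$. Join $o_j$ to each vertex of $R_j$ with length $2D$.
- Attach at most $2b+1$ further leaves to $p_0$ with length $1$, so that there are exactly $n$ vertices. We count these as part of the comb.

Finally, perturb the lengths so slightly that shortest paths become unique and each of them was already shortest before. The number of non-grid vertices is at most $2m+h+2b+3\le3m$. Consequently

$$2cmh\le n\le3cmh.\tag{1}$$

*2) Feedback:* We name the queries by their effect.

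- Querying $w_k$ **claims** column $k$, and querying $o_j$ **claims** row $j$.
- Querying $p_i$ or $\ell_i$, for $1\le i\le N$, **cuts** at position $i$. Querying $a_j$ cuts at position $(j-1)b+b/2$.
- All other queries are **idle**.

**Lemma 3.** *Suppose the query is not the target. The answer at $w_k$ is $t$ if $t\in K_k$, and $p_0$ for every other target. If $t$ is a grid vertex, then also:*

1. *The answer at $o_j$ is $t$ if $t\in R_j$, and $a_j$ otherwise.*
2. *If $t$ is not at position $i$, the answer to a given query that cuts at $i$ depends only on whether the position of $t$ is at most $i$.*
3. *The answer to an idle query does not depend on $t$.*

*Proof.* We use the unperturbed lengths. Leaving the comb and returning costs at least $2D$, which exceeds its diameter. So shortest paths between comb vertices stay in the comb. This settles all queries at comb vertices.

From $a_j$, a shortest path to a grid vertex enters the comb at the nearer of $p_{(j-1)b}$ and $p_{jb+1}$. There is no tie, because $b$ is even.

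From $o_j$, every way of entering the comb costs $2D$. The entry nearest to $t$ is $t$ itself if $t\in R_j$. Otherwise it is one of the two entries reached through $a_j$.

From $w_k$, the edge to $\ell_i\in K_k$ is shorter by $1$ than the route through $p_0$. A path continuing beyond that edge reaches either $p_i$ at length $D+i+1$, or the vertex $o_j$ of the same row at length $3D+i$. The routes through $p_0$ have lengths $D+i$ and $3D+(j-1)b$, which are smaller. So the edge is used only when $t=\ell_i$. $\square$

### B. The claiming game

*1) Rules:* We first analyze a simplified game on the grid vertices. The moves are claims, cuts and idle moves, and they are public. The only feedback is that a cut at $i$ tells its author whether the position of $t$ is at most $i$. Play continues indefinitely.

Some rows and columns are initially **fresh**, and each stays fresh until someone claims it. A vertex is **open** if its row is fresh and it lies in no column that has ceased to be fresh. All fresh rows have the same number of open vertices, namely

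$$\beta=2b-c\cdot(\text{number of columns that are not fresh}).$$

For an initially open target $t$, let $r(t)$ be the first round in which a row or column containing $t$ is claimed. The **score** is $1$ if only $x$ makes such a claim in that round, $-1$ if only $y$ does, and $0$ if both do.

The cuts of $x$ divide the positions into intervals, which we again call pieces.

*2) Shadow strategy:* Player $y$ starts by claiming a fresh column. Afterwards he replies to the previous move of $x$.

- If $x$ claimed a fresh column, claim a fresh column.
- If $x$ claimed a fresh row, choose uniformly one of the vertices that were open in that row before the claim. Claim a fresh row inside the piece containing this vertex.
- If $x$ cut at $i$, claim the row of position $i$ if it is fresh. Otherwise claim a fresh row inside the piece that contained $i$ before the cut.
- If no rule applies or the prescribed move is unavailable, claim any fresh row. If there is none, stay idle.

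**Lemma 4.** *Suppose that initially some column is fresh and $x$ has made at most one cut, in a row that is not fresh. Player $x$ may know the answer to that cut. Against the shadow, the expected scores of all open targets sum to at most $4b$.*

*Proof.* The third rule maintains the following invariant: at the start of a round, a fresh row contains a cut only if $y$ is claiming it in that round. Hence every row still fresh after a round lies inside one of the pieces that existed before the round. Also, $y$ claims something fresh as long as a fresh row remains, so after finitely many rounds nothing is open.

Fix a pure strategy for $x$. A node $\nu$ consists of a view of $x$ before a round $r$, together with the move that $y$ has chosen for that round. The open targets consistent with $\nu$ form the set $C$ of open vertices of one piece $P$. Define

$$\Phi(\nu)=\sum_{t\in C}\mathbb E\Big[\mathbf 1[x\text{ claims }t\text{ in round }r(t)]-\mathbf 1[y\text{ claims }t\text{ in round }r(t)\text{ and }r(t)>r]\Big].$$

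Let $\rho$ count the fresh rows that meet $P$, excluding a row that $y$ is now claiming. By the invariant these rows lie inside $P$. Let $\kappa=c$ if a fresh column exists, and $\kappa=0$ otherwise. We prove by backward induction that

$$\Phi(\nu)\le\beta+\kappa\rho.\tag{2}$$

If $C$ is empty, then $\Phi(\nu)=0$. Otherwise let primes denote values after round $r$, so that $\beta'\le\beta$, $\kappa'\le\kappa$ and $\rho'\le\rho$. As in Lemma 2, $\Phi(\nu)$ is what $x$ collects in $C$ now, minus what the reply of $y$ collects in $C'$, plus the children's values, all in expectation. If $C'$ is nonempty, then $P$ contains a whole fresh row.

Case 1, $x$ claims a fresh column: He collects at most $c(\rho+1)$, and $\beta'\le\beta-c$. The reply collects at least $\kappa'\rho'$. There is one child, so

$$\Phi(\nu)\le c(\rho+1)-\kappa'\rho'+(\beta'+\kappa'\rho')\le\beta+c\rho.$$

Case 2, $x$ claims a fresh row: Let $\theta$ be the fraction of its open vertices that lie in $P$, so that $x$ collects $\theta\beta$. If $C'$ is empty we are done. Otherwise, with probability at least $\theta$ the reply is a row inside $P$ and collects $\beta'$. Thus

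$$\Phi(\nu)\le\theta\beta-\theta\beta'+(\beta'+\kappa\rho)\le\beta+\kappa\rho.$$

Case 3, $x$ cuts at a position of $P$: If $C'$ is empty, then $\Phi(\nu)=0$. Otherwise the reply is a row inside $P$ and collects $\beta'$. There are at most two children. By the invariant no row is counted in both, so their counts satisfy $\rho_1+\rho_2\le\rho$. Thus

$$\Phi(\nu)\le-\beta'+(\beta'+\kappa'\rho_1)+(\beta'+\kappa'\rho_2)\le\beta+\kappa\rho.$$

Case 4, any other move: Player $x$ collects nothing and learns nothing, so $\Phi(\nu)\le\beta'+\kappa'\rho'$.

This proves (2). Suppose $m'$ rows are initially fresh. There are at most two initial nodes, and their values sum to at most $4b+cm'$. The first move of $y$, which $\Phi$ omits, collects $cm'$. $\square$

### C. The cost of starting a search

We return to the race on $G_{n,h}$. Call a round **regular** if both players claim columns that nobody has claimed before. After a sequence of regular rounds, let $U$ consist of all vertices except the claimed columns and their vertices $w_k$. By Lemma 3, every target in $U$ has produced only the answer $p_0$.

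**Lemma 5.** *Suppose all earlier rounds were regular and at least two columns are unclaimed. Suppose $y$ now claims one of them, while $x$, following a pure strategy, does not claim an unclaimed column. Then $y$ has a continuation, which does not depend on the strategy of $x$, whose expected payoffs sum to at least $cm/2$ over the targets in $U$.*

*Proof.* Discard the row that $x$ now cuts or claims, or row 1 if there is no such row. Treat the other rows, and the columns still unclaimed after this round, as fresh. From the next round on, $y$ follows the shadow strategy. The one exception is that when a claim of his, including the present one, returns a vertex of the claimed set, he queries that vertex next. We divide $U$ into three groups.

Case 1, non-grid vertices and the discarded row: These contribute at least $-3m-2b$.

Case 2, the other $c(m-1)$ vertices of the column that $y$ now claims: The present query of $x$ is none of these, and $y$ finds each of them in the next round. On these targets $x$ now receives at most two different answers, so he ties on at most two. They contribute at least $c(m-1)-2$.

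Case 3, the open vertices: The strategy of $x$ induces a strategy in the claiming game. We answer each of its claims as if it had missed, and each cut or idle query as in parts 2 and 3 of Lemma 3.

Fix the coins of $y$. Call an open target $t$ *exceptional* if, in the claiming game with target $t$, player $x$ cuts at the position of $t$ in some round up to $r(t)+1$.

Suppose $t$ is not exceptional. Then the race and the claiming game have the same moves through round $r(t)$. If $y$ claims $t$ in that round, he queries $t$ next and at least ties. If only $y$ claims it, the next move of $x$ is still the same as in the claiming game. That move is not $t$, so $y$ wins. In all cases the payoff of $y$ is at least the negative of the score.

Each row has at most 14 exceptional targets. Indeed, all targets in a row generate the same play of the claiming game until $x$ first cuts in that row, say in round $r_0$. The row is claimed by round $r_0+1$, so only cuts in rounds $r_0$, $r_0+1$ and $r_0+2$ matter. In these rounds $x$ has at most $1$, $2$ and $4$ possible views. This gives at most seven positions, with two vertices each.

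An exceptional target lowers the payoff by at most $2$. By Lemma 4, the open vertices contribute at least $-4b-28m$.

Adding the three cases and using $c=66$, $b\ge66$ and $m\ge4b$, we obtain

$$c(m-1)-2-31m-6b=35m-6b-68\ge33m=\frac{cm}{2}.\qquad\square$$

### D. Every equilibrium is slow

**Theorem 2.** *Let $1\le h\le\sqrt n/200$ and $0\le\varepsilon\le1/(100h)$. With a uniformly random target on $G_{n,h}$, every $\varepsilon$-equilibrium satisfies*

$$\mathbb P[T>h/4]\ge\tfrac12.$$

*In particular, there are $n$-vertex graphs on which every Nash equilibrium has $\mathbb E[T]=\Omega(\sqrt n)$.*

*Proof.* Let $(\sigma,\tau)$ be an $\varepsilon$-equilibrium and let $s=\lfloor h/4\rfloor$. The *blank play* of two strategies is obtained by giving both players the answer $p_0$, until the first irregular round or the end of round $s$. A player *departs* if he makes that first irregular round by failing to claim an unclaimed column. Let $\alpha_x$ and $\alpha_y$ be the probabilities that $x$ and $y$ depart in the blank play of $(\sigma,\tau)$.

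Consider the following deviation $\tau'$ for $y$.

- Follow $\tau$ as long as it claims unclaimed columns. From the first time it would do anything else, claim arbitrary unclaimed columns.
- If $x$ departs within $s$ rounds, continue as in Lemma 5.
- If the first $s$ rounds are regular, switch to the strategy of Lemma 1 for the uniform prior on $U$.
- Before all of these, whenever a claim returns a vertex of the claimed set, query that vertex next.

At least two columns are unclaimed before each round of the blank play, so $\tau'$ is well defined.

Fix the coins of $\sigma$ and $\tau$, and consider the blank play of $(\sigma,\tau')$. We sum the payoff of $y$ over all targets, starting with those removed in a regular round.

If the players claim the same column, $y$ earns at least $0$ on each removed target. If they claim different columns, he loses at most $cm+1$ on the targets removed by $x$. He wins on all $cm+1$ targets that he removes himself, except for one tie if the next query of $x$ after the answer $p_0$ lies in that column. Such a query is irregular, so this can happen only after the last regular round of the blank play. The removed targets therefore contribute at least $-1$ in total.

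The remaining set $U$ contributes at least $cm/2$ if $x$ departs, by Lemma 5. Otherwise it contributes at least $0$ by Lemma 1, because $x$ has the same view for all targets in $U$.

Whenever $x$ departs against $\tau$, he also departs against $\tau'$, since the earlier rounds coincide. By (1),

$$u(\tau',\sigma)\ge\frac{\alpha_x\,cm}{2n}-\frac1n\ge\frac{\alpha_x}{6h}-\frac1n.$$

Symmetrically, $x$ has a deviation $\sigma'$ with $u(\sigma',\tau)\ge\alpha_y/(6h)-1/n$. The equilibrium payoffs sum to zero, so these two deviation payoffs sum to at most $2\varepsilon$. Hence

$$\alpha_x+\alpha_y\le12h\Big(\varepsilon+\frac1n\Big)\le\frac14.$$

So with probability at least $\frac34$ over the coins, the blank play of $(\sigma,\tau)$ has $s$ regular rounds. By (1), these rounds remove at most $2s(cm+1)\le n/3$ targets. For every other target the actual play is the blank play, and $T\ge s+1>h/4$. This has probability at least $\frac34\cdot\frac23=\frac12$. $\square$

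Choosing $h=\lfloor\min\{\sqrt n/200,\,1/(100\varepsilon)\}\rfloor$ gives the bound in Table I. If this $h$ is zero, that bound is trivial.

## V. Fast approximate equilibria

We now show that a small tolerance removes the slowdown on every graph. An optimal strategy cannot often receive surprising answers, because there are only $\log_2 n$ bits to learn. When its next answer is predictable, we can supply the prediction and spend the round on binary search. This leaks information to the opponent. We account for the leak by inserting imaginary rounds in which the opponent obtains the same information for himself.

### A. A fast response to a known opponent

Fix a strategy $\tau$ of $y$ and a number $0<\delta\le1$. Player $x$ simulates the strategy $\sigma^*$ of Lemma 1 in **steps** $s=1,\dots,n$. Some steps use a real round and some do not.

In step $s$ the simulation proposes a query $q_s$. Let $z_s$ be its true answer, with $z_s=\text{found}$ if $q_s=t$. Let $\mathcal X_s$ be everything $x$ knows before the step, including his coins. Let $g_s$ be a most likely value of $z_s$ other than "found", given $\mathcal X_s$. The step is a **surprise** if $z_s\ne g_s$.

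Steps have three types: ordinary, probe and echo. The **record** $\mathcal W_s$ lists the types of the earlier steps, their simulated and real queries, and the answers to those probes that have been followed by an echo. Step $s$ is ordinary if

$$\mathbb P[\text{surprise}\mid\mathcal W_s,\ \text{the game is still running}]>\delta,$$

and **quiet** otherwise. Quiet steps alternate between probe and echo, starting with a probe. All probabilities refer to play against $\tau$ and are defined by induction on $s$. Histories of probability zero are treated as ordinary.

Strategy for $x$:

- **Ordinary step.** Query $q_s$ in a real round. Give the simulation the answer and the query of $y$.
- **Probe.** In a real round, make the next query of a binary search that uses only the answers to earlier probes. Give the simulation $g_s$ and the query of $y$.
- **Echo.** Use no real round. Give the simulation $g_s$, and tell it that the opponent queried the vertex of the last probe.
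- If the game is still running after step $n$, complete the binary search.

**Lemma 6.** *This strategy always finishes within $n+L$ rounds. Against $\tau$ it earns at least $-4L\delta$, and $\mathbb E[T]\le3L/\delta$.*

*Proof.* Binary search uses at most $L$ real rounds in total. So $T$ is at most $L$ plus the number of ordinary steps, and there are at most $2L$ quiet steps.

*Search time.* At most one ordinary step has $z_s=\text{found}$. In any other ordinary surprise, $x$ receives an answer whose probability given $\mathcal X_s$ is at most $\frac12$. Append $t$ to the knowledge of $x$ when the game ends, and keep that knowledge constant afterwards. Since $z_s$ is a function of $t$ and $\mathcal X_s$, the conditional mutual information in bits satisfies

$$I(t;\mathcal X_{s+1}\mid\mathcal X_s)\ge\mathbb P[\text{step }s\text{ is an ordinary surprise and }z_s\ne\text{found}].$$

By the chain rule, the left sides sum to at most $\log_2 n$. So the expected number of ordinary surprises is at most $\log_2 n+1\le2L$. By definition, it is also at least $\delta$ times the expected number of ordinary steps. Hence $\mathbb E[T]\le L+2L/\delta\le3L/\delta$.

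*Payoff.* We define an opponent $\tau^\circ$ for $\sigma^*$ in a second race, which has one round per step. It maintains the record and computes the type of each step by the same rule.

- In an ordinary step it makes the next query of $\tau$. It passes the answer to $\tau$ and reports $q_s$ as the opposing query.
- In a probe it does the same, but reports the probe vertex as the opposing query.
- In an echo it queries the last probe vertex and so learns the answer there.

An echo lies between any two probes, so $\tau^\circ$ can compute every probe vertex from its own observations. It is therefore a legal strategy, and $u(\sigma^*,\tau^\circ)\ge0$.

Couple the two races with the same target and coins, and suppose no quiet step is a surprise. Then the simulation agrees with the second race as long as both run.

- In an ordinary step, the two races end together with equal payoffs, or both continue.
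- In an echo, neither ends. We have $q_s\ne t$, and the probe vertex has already missed.
- In a probe, $q_s\ne t$. If $y$ finds the target, both races end and $\sigma^*$ receives $-1$. If only the probe finds it, $x$ receives $1$. Otherwise both continue.

The second race ends within $n$ rounds. So in every case $x$ earns at least as much as $\sigma^*$.

The probability of any quiet surprise is at most $\delta$ times the expected number of quiet steps, and hence at most $2L\delta$. Such a surprise costs at most $2$. So $x$ earns at least $-4L\delta$. $\square$

### B. Equilibrium strategy

**Theorem 3.** *For every graph, every prior and every $0<\varepsilon\le1$, the race has a symmetric $\varepsilon$-equilibrium with $\mathbb E[T]\le48L^2/\varepsilon$.*

*Proof.* Set $\delta=\varepsilon/(8L)$, $T_0=3L/\delta=24L^2/\varepsilon$ and $\lambda=\varepsilon/(2T_0)$. Restrict $x$ to strategies that always finish within $n+L$ rounds, and charge him $\lambda$ per round. This defines a finite zero-sum game.

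By Lemma 6, against each $\tau$ player $x$ has a response worth at least $-\varepsilon/2-\lambda T_0=-\varepsilon$. By the minimax theorem, a single strategy $\varphi$ satisfies

$$u(\varphi,\tau)-\lambda\,\mathbb E[T]\ge-\varepsilon\qquad\text{for all }\tau.$$

In particular no strategy earns more than $\varepsilon$ against $\varphi$. Since $u(\varphi,\varphi)=0$, the pair $(\varphi,\varphi)$ is an $\varepsilon$-equilibrium. Taking $\tau=\varphi$ gives $\mathbb E[T]\le\varepsilon/\lambda=2T_0$. $\square$

## VI. Future directions

### A. Exact equilibria

On the worst $n$-vertex graph, the fastest Nash equilibrium takes between $\Omega(\sqrt n)$ and $n$ rounds, by Theorem 2 and Lemma 1. We have not determined the exponent. Our proof loses a constant number of targets per row, and this is what limits it to $\sqrt n$.

### B. Vertex queries on trees

Theorem 1 separates tests from guesses, and Theorem 2 uses cycles to achieve the same separation with vertex queries. Neither settles the vertex-query race on a tree. We do not know whether all of its equilibria take polylogarithmic time, even on a path. Our results also do not cover the games in which the costs of [1] are added up over all rounds.

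## References

[1] X. Gao and L. Reyzin, "An interactive search game with two agents," in *Proc. Allerton Conference on Communication, Control, and Computing*, 2022.

[2] E. Emamjomeh-Zadeh, D. Kempe, and V. Singhal, "Deterministic and probabilistic binary search in graphs," in *Proc. STOC*, 2016, pp. 519–532.

[3] E. Emamjomeh-Zadeh and D. Kempe, "A general framework for robust interactive learning," in *Proc. NeurIPS*, 2017, pp. 7085–7094.

[4] N. Immorlica, A. T. Kalai, B. Lucier, A. Moitra, A. Postlewaite, and M. Tennenholtz, "Dueling algorithms," in *Proc. STOC*, 2011.

[5] S. Dehghani, M. Hajiaghayi, H. Mahini, and S. Seddighin, "Price of competition and dueling games," arXiv:1605.04004, 2016.

[6] M. Nica, "Optimal strategy in 'Guess Who?': Beyond binary search," arXiv:1509.03327, 2015.

[7] R. B. Boppana and J. B. Lewis, "The tree search game for two players," arXiv:2008.11543, 2020.

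[8] S. Alpern and M. Broom, "Competitive search with a faulty satnav (GPS): When probability matching is rational," arXiv:2605.19440, 2026.

[9] G. Moscarini and F. Squintani, "Competitive experimentation with private information," Cowles Foundation Discussion Paper 1489, 2004.

[10] J. N. Tsitsiklis, K. Xu, and Z. Xu, "Private sequential learning," in *Proc. COLT*, 2018.

[11] J. Milnor, "Sums of positional games," in *Contributions to the Theory of Games II*. Princeton University Press, 1953, pp. 291–301.

[12] E. N. Gilbert and E. F. Moore, "Variable-length binary encodings," *Bell System Technical Journal*, vol. 38, no. 4, pp. 933–967, 1959.

[13] J. L. Massey, "Guessing and entropy," in *Proc. IEEE International Symposium on Information Theory*, 1994, p. 204.
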